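# A SHORT PROOF OF A CORRECTED LIMIT THEOREM FOR THE ONE-STEP REGULARIZED ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Wang, Zeng, Wang and Tong (2024) asserts that their one-step regularized estimator is asymptotically linear, asymptotically normal and regular. As printed, the theorem is false. We give a short proof of a corrected version. Linearity holds once the quadratic remainder bounds used in their derivation are assumed uniformly in the sample size. Normality then holds if and only if the influence function satisfies Lindeberg's condition. With both additions, the estimator is regular along local alternatives under which the initial estimator keeps its rate and the score has bounded variance. The proof uses a single expansion twice, and its second use replaces the usual proof of pathwise differentiability. One-dimensional examples show that none of these requirements can simply be deleted.

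*Key words and phrases:* Asymptotic linearity, local alternatives, M-estimation, one-step regularized estimators, regular estimators.

## 1. Introduction

When covariates outnumber observations, penalized estimators such as the lasso (Tibshirani (1996)) accept some bias in return for stability. This bias usually spoils a normal approximation at the root-$n$ scale, and a common remedy is to subtract an estimate of it. Zhang and Zhang (2014) and van de Geer et al. (2014) do so for regression coefficients, and Chernozhukov et al. (2018) for parameters with a Neyman orthogonal score. Wang et al. (2024) treat smooth functionals of a general M-estimand, and call the result the one-step regularized estimator (OSRE). Their Theorem 1 asserts, under seven conditions, that the OSRE is asymptotically linear, asymptotically normal and regular.

The known route to such a theorem has two parts. The first shows that the corrected estimator has second-order bias. Wang et al. (2024, Section 2.2) give this calculation, and closely related versions appear in van der Laan et al. (2025, Theorem 1) and Leiner et al. (2026, Theorem 1). It expresses the stationarity of a Lagrangian, as in the numerical error analysis of Becker and Rannacher (2001). The second part, needed for regularity, differentiates the target along paths of distributions, in the manner of Newey (1994). For M-estimands, van der Laan et al. (2025, Theorem 2) establish pathwise differentiability as a separate theorem under further conditions. For orthogonal scores, Chen, Kennedy and Balakrishnan (2026, Theorem 1) use a differentiable nuisance path, an $L^2$ chain rule, a lemma on differentiating expectations, and an extension from bounded scores. Some argument is needed here, because asymptotic linearity does not imply regularity; see Graham and Rotnitzky (2026). Wang et al. (2024) state regularity as a consequence of their expansion. We have not seen their supplement, so our comparisons are with their main text.

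In this paper, we let the first part do the work of the second. The expansion shows that, to first order, a one-step update does not depend on where it starts. Started at the initial estimator, the update is the OSRE. Started at the maximizer under a local alternative, it is exactly unbiased under that alternative. The two updates are asymptotically equivalent, so the OSRE has no local bias. Nothing is differentiated along a path, and the Hessian need not be definite or have a bounded inverse.

The printed theorem cannot be proved verbatim, because Section 3.2 gives counterexamples to each of its three conclusions. We therefore make three corrections.

1. For linearity, we assume, uniformly in $n$, the quadratic remainder bounds that Wang et al. (2024) use in their derivation. These do not follow from the stated differentiability.
2. For normality, we add Lindeberg's condition. It is necessary, and it is automatic if the law of the influence function does not change with $n$.
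3. For regularity, which their main text does not define, we consider the local alternatives under which the initial estimator keeps its rate and the score has bounded variance.

Under these assumptions, Theorem 1 below gives all three conclusions, with the original rates, influence function and covariance, and with the model allowed to change with $n$. Theorem 2 gives necessary and sufficient conditions for the first two.

Our contribution is the removal of the second part of the proof. The bias calculation, which takes one line below, is standard, and we claim no new idea for it. The argument for regularity also has precedents. Klaassen (1987) compares expansions at contiguous parameter values, and van der Vaart (1991) derives differentiability of a parameter from the behavior of an estimator. Bounded second moments identify the local shift of an empirical mean in van der Vaart and Wellner (1996, Section 3.10).

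## 2. Method

### 2.1. The M-estimation setup

We follow the notation and the numbering of conditions in Wang et al. (2024). The observations $Z_1,\ldots,Z_n$ are independent with common law $P$, which may change with $n$. Their empirical measure is $\mathbb P_n$, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The objective $Pm(Z,f)$ has a unique maximizer $f_{n0}$ in a Hilbert space $\mathcal F_n$, and distances are measured in the norm $\|\cdot\|$ of that space. As in their paper, the maximizer satisfies $P\nabla m(Z,f_{n0})[h]=0$ for every direction $h$.

The target is $\theta_{n0}=\mathfrak F_n(f_{n0})\in\mathbb R^q$, with $q$ fixed. Directions $h$ have $q$ components in $\mathcal F_n$, and derivatives act on them componentwise. We write $|\cdot|$ for the Euclidean norm and $\Rightarrow$ for convergence in distribution. Probabilities are outer probabilities where necessary.

**A.1** The functional $\mathfrak F_n$ has a continuous Hadamard derivative $\nabla\mathfrak F_n(f_{n0})$.

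**A.2** The objective has a second Hadamard derivative at $f_{n0}$, and $H_n[h,v]=P\nabla^2m(Z,f_{n0})[h,v]$ is bounded and bilinear.

**A.3** Some $h_n^*$ satisfies $H_n[h_n^*,v]=\nabla\mathfrak F_n(f_{n0})[v]$ for all $v\in\mathcal F_n$.

The original A.3 writes the right side through its Riesz representer. It lets $v$ range over the closed span of a ball, which is all of $\mathcal F_n$.

### 2.2. The OSRE and its starting point

Define the update started at $(f,h)$, and its population version, by

$$
T_n(f,h)=\mathfrak F_n(f)-\mathbb P_n\nabla m(Z,f)[h],\qquad
L_n(f,h)=\mathfrak F_n(f)-P\nabla m(Z,f)[h].
$$

The OSRE is $\widetilde\theta_n=T_n(\widehat f_n,\widehat h_n)$, where $\widehat f_n$ is a constrained M-estimator and $\widehat h_n$ estimates $h_n^*$. Put $\psi_n=-\nabla m(Z,f_{n0})[h_n^*]$, so that $P\psi_n=0$. The remaining original conditions are as follows.

**A.4** $\|\widehat f_n-f_{n0}\|=o_p(n^{-1/4})$.

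**A.5** $\|\widehat h_n-h_n^*\|=o_p(n^{-1/4})$.

**A.6** Given $\epsilon,\eta>0$, there are $\delta_1,\delta_2>0$ with

$$
\limsup_n P\Big(\sup\big|\mathbb G_n\nabla m(Z,f_1)[h_1]-\mathbb G_n\nabla m(Z,f_2)[h_2]\big|>\epsilon\Big)<\eta,
$$

where the supremum is over $\|f_j-f_{n0}\|\le\delta_1$ and $\|h_j-h_n^*\|\le\delta_2$, for $j=1,2$.

**A.7** $\operatorname{Var}(\psi_n)\to\Sigma$, a positive-definite matrix.

We add two conditions.

**R.1** There are $C,\delta>0$, independent of $n$, such that whenever $\|u\|,\|k\|\le\delta$,

$$
\begin{aligned}
\big|\mathfrak F_n(f_{n0}+u)-\theta_{n0}-\nabla\mathfrak F_n(f_{n0})[u]\big|&\le C\|u\|^2,\\
\big|P\nabla m(Z,f_{n0}+u)[h_n^*+k]-H_n[h_n^*+k,u]\big|&\le C\|u\|^2,\\
\big|H_n[k,u]\big|&\le C\|k\|\,\|u\|.
\end{aligned}
$$

**R.2** The sequence $\psi_n$ satisfies Lindeberg's condition: $P\big(|\psi_n|^2\,1\{|\psi_n|>\epsilon\sqrt n\}\big)\to0$ for every $\epsilon>0$.

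**Remark 1.** The three lines of R.1 are equation (2.2) of Wang et al. (2024), the display that follows it, and the boundedness in their A.2. We have made the constants uniform in $n$ and locally uniform in the direction.

Regularity concerns sampling from nearby laws $Q_n$. Let $\Lambda_n=\sum_{i=1}^n\log(dQ_n/dP)(Z_i)$, where $dQ_n/dP$ is the density of the absolutely continuous part. We consider sequences with the following properties.

**L.1** Under $P$, we have $\Lambda_n=\mathbb G_ng_n-\tfrac12Pg_n^2+o_p(1)$, where $Pg_n=0$, $Pg_n^2=O(1)$, and $g_n$ satisfies Lindeberg's condition.

**L.2** The objective $Q_nm(Z,f)$ has a maximizer $f_{nQ}$, with $Q_n\nabla m(Z,f_{nQ})[h_n^*]=0$ and $\|f_{nQ}-f_{n0}\|=o(n^{-1/4})$.

**L.3** The variance of $\nabla m(Z,f_{nQ})[h_n^*]$ under $Q_n$ is bounded in $n$.

The target under $Q_n$ is $\theta_{nQ}=\mathfrak F_n(f_{nQ})$.

**Remark 2.** Condition L.1 is local asymptotic normality. For fixed $P$, it holds at $t=n^{-1/2}$ along any path that is differentiable in quadratic mean (van der Vaart (1998, Lemma 25.14)). It implies contiguity, so $\|\widehat f_n-f_{n0}\|=o_p(n^{-1/4})$ under $Q_n$ as well. By the triangle inequality, the rate in L.2 is therefore equivalent to A.4 holding under $Q_n$, with $f_{nQ}$ as the true function. Condition L.3 is a weak form of A.7 under $Q_n$.

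### 2.3. Asymptotic properties of the OSRE

**Theorem 1.** *Assume A.1–A.7 and R.1. Then*

$$
\sqrt n(\widetilde\theta_n-\theta_{n0})=-\mathbb G_n\nabla m(Z,f_{n0})[h_n^*]+o_p(1).\tag{2.1}
$$

*If R.2 also holds, then $\sqrt n(\widetilde\theta_n-\theta_{n0})\Rightarrow N(0,\Sigma)$, and for every sequence $Q_n$ satisfying L.1–L.3,*

$$
\sqrt n(\widetilde\theta_n-\theta_{nQ})\Rightarrow N(0,\Sigma)\quad\text{under }Q_n.\tag{2.2}
$$

We use two textbook results.

*The Lindeberg–Feller theorem* (van der Vaart (1998, Proposition 2.27); Kallenberg (2002, Theorem 5.12)). Let $\xi_n(Z)$ be centered vectors of fixed dimension whose covariances tend to $V$. Lindeberg's condition implies $\mathbb G_n\xi_n\Rightarrow N(0,V)$. The converse holds for scalar $\xi_n$ with $V>0$. A vector satisfies Lindeberg's condition exactly when each coordinate does, as one sees by considering its largest coordinate.

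*Le Cam's third lemma* (van der Vaart (1998, Example 6.7)). Suppose that, under $P$, the pair $(U_n,\Lambda_n)$ has a normal limit with means $0$ and $-\sigma^2/2$, variances $\Sigma$ and $\sigma^2$, and cross-covariance $\tau$. Then $U_n\Rightarrow N(\tau,\Sigma)$ under $Q_n$.

**Proof of Theorem 1.** Let $(f,h)=(f_{n0}+u,h_n^*+k)$ be any starting point, random or not, with $\|u\|+\|k\|=o_p(n^{-1/4})$. By R.1 and A.3, with probability tending to one,

$$
|L_n(f,h)-\theta_{n0}|\le\big|H_n[h_n^*,u]-H_n[h_n^*+k,u]\big|+2C\|u\|^2\le C\|k\|\,\|u\|+2C\|u\|^2 .
$$

The right side is $o_p(n^{-1/2})$. Moreover, A.6 gives $-\mathbb G_n\nabla m(Z,f)[h]=\mathbb G_n\psi_n+o_p(1)$. Hence

$$
U_n(f,h):=\sqrt n\{T_n(f,h)-\theta_{n0}\}
=\sqrt n\{L_n(f,h)-\theta_{n0}\}-\mathbb G_n\nabla m(Z,f)[h]
=\mathbb G_n\psi_n+o_p(1).\tag{2.3}
$$

*Start at $(\widehat f_n,\widehat h_n)$.* This is allowed by A.4 and A.5, and gives (2.1). Under R.2, normality follows from A.7 and the Lindeberg–Feller theorem.

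*Start at $(f_{nQ},h_n^*)$.* This is allowed by L.2. It suffices to prove (2.2) along subsequences on which the bounded sequences $Pg_n^2$ and $P\psi_ng_n$ converge, say to $\sigma^2$ and $\tau$. Apply the Lindeberg–Feller theorem to $(\psi_n,g_n)$. Then L.1, (2.3) and Le Cam's third lemma show that, under $Q_n$,

$$
U_n(\widehat f_n,\widehat h_n)\Rightarrow N(\tau,\Sigma)
\qquad\text{and}\qquad
U_n(f_{nQ},h_n^*)\Rightarrow N(\tau,\Sigma).
$$

By L.2 and L.3, the second variable has bounded variance under $Q_n$, and its mean is exactly $a_n=\sqrt n(\theta_{nQ}-\theta_{n0})$. Since it is tight, Chebyshev's inequality bounds $a_n$. The variable is thus bounded in $L^2$, hence uniformly integrable, and $a_n\to\tau$. Subtracting $a_n$ from the first variable gives (2.2). ∎

The same display identifies exactly when the first two conclusions hold under the original conditions.

**Theorem 2.** *Assume only A.1–A.7. Then (2.1) holds if and only if $L_n(\widehat f_n,\widehat h_n)-\theta_{n0}=o_p(n^{-1/2})$. When it holds, $\sqrt n(\widetilde\theta_n-\theta_{n0})\Rightarrow N(0,\Sigma)$ if and only if R.2 holds.*

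**Proof.** The middle expression in (2.3) is an identity, and its empirical process term is handled by A.4–A.6 alone. This proves the first claim. For the second, apply the Lindeberg–Feller theorem to $\psi_n$ and its converse to each coordinate. ∎

In particular, (2.1) needs the bounds in R.1 only at $(\widehat f_n,\widehat h_n)$, and $C$ may be replaced by an $O_p(1)$ factor. This covers the in-probability form in which Wang et al. (2024) write their remainders.

## 3. Examples

### 3.1. Example 1: least squares regression

We first check R.1 and L.1–L.3 in a setting that includes linear and additive models of any dimension. Conditions A.1–A.7 remain assumptions. Let $Z=(X,Y)$ and $m(Z,f)=-\{Y-f(X)\}^2/2$, and let $\mathcal F_n$ be a closed subspace of functions of $X$ in $L^2(P)$, with the inherited norm. Put $\varepsilon=Y-f_{n0}(X)$, and suppose that $P\varepsilon^2=O(1)$ and $\sup_x|h_n^*(x)|=O(\sqrt n)$.

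Here $P\nabla m(Z,f_{n0}+u)[h]=-P(hu)=H_n[h,u]$, so the last two lines of R.1 hold. The first line holds if $\nabla\mathfrak F_n$ is Lipschitz on a ball about $f_{n0}$, with radius and constant independent of $n$.

Take $dQ_n=(1+n^{-1/2}g_n)\,dP$, where $Pg_n=0$ and $|g_n|\le K$. Expanding the logarithm gives L.1. For large $n$, the density lies between $1/2$ and $3/2$, so the $L^2(Q_n)$ projection $f_{nQ}=f_{n0}+u$ of $Y$ onto $\mathcal F_n$ exists. The normal equations under $Q_n$ and $P$ give

$$
\tfrac12\|u\|^2\le Q_nu^2=Q_n(\varepsilon u)=n^{-1/2}P(g_n\varepsilon u)\le Kn^{-1/2}(P\varepsilon^2)^{1/2}\|u\|.
$$

Thus $\|u\|=O(n^{-1/2})$, and L.2 holds. Finally, L.3 follows from

$$
Q_n|(\varepsilon-u)h_n^*|^2\le3\Big\{P|\psi_n|^2+\|u\|^2\sup_x|h_n^*(x)|^2\Big\}=O(1).
$$

### 3.2. Example 2: counterexamples in a location model

Let $\mathcal F_n=\mathbb R$, $Y\sim N(1,1)$, $m(Z,f)=-(Y-f)^2/2$ and $\mathfrak F_n(f)=f$. Then $f_{n0}=\theta_{n0}=1$, $h_n^*=-1$, $\psi_n=Y-1$ and $\Sigma=1$. Take $\widehat h_n=-1$, and let $\widehat f_n$ maximize $\mathbb P_nm(Z,f)$ under the lasso-type constraint $|f|\le1-n^{-1/3}$.

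With probability tending to one, $\widehat f_n=1-n^{-1/3}$, so A.4 holds. Because $\mathbb G_n\nabla m(Z,f)[h]=h\sqrt n(\bar Y-1)$, Chebyshev's inequality gives A.6. Hence A.1–A.7 hold, and $\widetilde\theta_n=\bar Y$. This verification uses only that $Y$ has mean and variance one. Conditions A.1–A.7 therefore persist in each of the following variants.

**(a) Linearity fails without R.1.** Take $\mathfrak F_n(f)=f+|f-1|^{3/2}$, which is continuously differentiable with derivative one at $f_{n0}$. With probability tending to one,

$$
\widetilde\theta_n=\bar Y+|\widehat f_n-1|^{3/2}=\bar Y+n^{-1/2}.
$$

Thus (2.1) fails, and $\sqrt n(\widetilde\theta_n-\theta_{n0})\Rightarrow N(1,1)$.

**(b) Normality fails without R.2.** Let $Y$ equal each of $1\pm\sqrt n$ with probability $1/(2n)$, and equal one otherwise. Condition R.1 holds, but $\sqrt n(\widetilde\theta_n-\theta_{n0})$ is integer-valued and cannot converge to $N(0,1)$.

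**(c) Regularity fails without the rate in L.2.** Let $\chi$ be a smooth function with values in $[0,1]$, support in $[2,4]$, and $\chi(3)=1$. Add $(1-n^{-1})\chi(f)(f-1)^2/2$ to $m$. Nothing changes for $f\le2$, so R.1 and R.2 hold. Also, $f_{n0}=1$ remains the unique maximizer, because

$$
Pm(Z,f)-Pm(Z,1)\le-(f-1)^2/(2n).
$$

The alternatives $Q_n=N(1+n^{-1/2},1)$ satisfy L.1 and L.3. The difference $Q_nm(Z,f)-Q_nm(Z,1)$ is at most $1/(2n)$ for $f\le2$, and equals $2n^{-1/2}-2n^{-1}$ at $f=3$. For $n\ge2$, every maximizer therefore exceeds two, whereas $\widetilde\theta_n=\bar Y\to1$ in probability under $Q_n$.

**(d) Regularity fails without L.3.** In the original location model, let $Q_n$ draw from $N(1,1)$ with probability $1-n^{-2}$, and put its remaining mass at $1+n^{3/2}$. Then L.1 holds with $g_n=0$, and L.2 holds with $f_{nQ}=1+n^{-1/2}$. The sample avoids the atom with probability tending to one, so $\sqrt n(\widetilde\theta_n-\theta_{nQ})\Rightarrow N(-1,1)$ under $Q_n$.

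## 4. Conclusion

Under the conditions of Wang et al. (2024) and uniform quadratic remainder bounds, the expansion (2.3) holds from every starting point within $o_p(n^{-1/4})$ of $(f_{n0},h_n^*)$. One starting point gives asymptotic linearity and, with Lindeberg's condition, normality. A second gives regularity along the alternatives satisfying L.1–L.3. The first-order change in the target, which is usually calculated beforehand, appears in the proof as the limit $a_n\to\tau$.

These results concern only the general theorem. We have not examined the model-specific Theorems 3 and 4 of Wang et al. (2024), which have their own conditions, and our counterexamples make no claim about them.
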